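\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=27mm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bG}{{\boldsymbol{G}}}
\newcommand{\bH}{{\boldsymbol{H}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bL}{{\boldsymbol{L}}}
\newcommand{\bM}{{\boldsymbol{M}}}
\newcommand{\bN}{{\boldsymbol{N}}}
\newcommand{\bR}{{\boldsymbol{R}}}
\newcommand{\bS}{{\boldsymbol{S}}}
\newcommand{\bU}{{\boldsymbol{U}}}
\newcommand{\bV}{{\boldsymbol{V}}}
\newcommand{\bW}{{\boldsymbol{W}}}
\newcommand{\bZ}{{\boldsymbol{Z}}}
\newcommand{\bg}{{\boldsymbol{g}}}
\newcommand{\bp}{{\boldsymbol{p}}}
\newcommand{\bq}{{\boldsymbol{q}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
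\newcommand{\bGamma}{{\boldsymbol{\Gamma}}}
\newcommand{\bzero}{{\boldsymbol{0}}}
\newcommand{\hp}{\widehat{\bp}}
\newcommand{\hq}{\widehat{\bq}}
\newcommand{\htheta}{\widehat{\btheta}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\tY}{\widetilde{\mathcal Y}}
\newcommand{\tJ}{\widetilde{\mathcal J}}
\newcommand{\tV}{\widetilde{\mathcal V}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\distre}{\stackrel{\mathcal D}{=}}
\newcommand{\as}{\stackrel{\mathrm{a.s.}}{\longrightarrow}}
\newcommand{\proofstart}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
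\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large A short proof of the limit theorems for\\[2mm]
maximum likelihood estimators in Heston models}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{2020 Mathematics Subject Classifications\/}: 62F12, 60F05, 60H10, 91G70.}
\footnotetext{\textit{Key words and phrases\/}: Heston model, drift estimation, squared Bessel process, stable convergence.}}

\begin{abstract}
We give a short proof of the theorems of Barczy and Pap on the limit distribution of the maximum likelihood estimator of the drift of a continuously observed Heston model. One elementary lemma on stochastic integrals covers the subcritical, critical and supercritical cases, with deterministic and with random scaling. No explicit Laplace transform and no ergodic theorem is needed. We also correct one integral in the supercritical limit.
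\end{abstract}

\section{Introduction}

The Heston model \cite{Hes} is a standard model of stochastic volatility. Many of its functionals have explicit Laplace transforms, and its estimation theory outside the ergodic case has been built on such formulas. The aim of this paper is to obtain that theory's limit theorems from scaling and continuity of paths.

The model is
\begin{equation}\label{SDE}
\begin{cases}
\dd Y_t=(a-bY_t)\,\dd t+\sigma_1\sqrt{Y_t}\,\dd W_t,\\
\dd X_t=(\alpha-\beta Y_t)\,\dd t+\sigma_2\sqrt{Y_t}\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr),
\end{cases}\qquad t\geq0,
\end{equation}
with independent standard Wiener processes $W$ and $B$ and a known starting point $(y_0,x_0)\in(0,\infty)\times\RR$. Throughout, $\sigma_1,\sigma_2>0$, $\varrho\in(-1,1)$, $a\geq\sigma_1^2/2$ and $b,\alpha,\beta\in\RR$. The model is called subcritical if $b>0$, critical if $b=0$, and supercritical if $b<0$. We are interested in the maximum likelihood estimator (MLE) of $(a,b,\alpha,\beta)$ computed from the path on $[0,T]$, as $T\to\infty$.

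For the Cox--Ingersoll--Ross (CIR) process $Y$ alone, the MLE of $(a,b)$ was studied by Overbeck \cite{Ove} and by Ben Alaya and Kebaier \cite{BK1,BK2}. The latter authors derived the joint limit in the critical case from an explicit transform of $\bigl(\log Y_T,Y_T,\int_0^TY_s\,\dd s,\int_0^TY_s^{-1}\dd s\bigr)$.

Barczy and Pap \cite[Theorems 5.1, 6.2, 6.4 and 7.1]{BP} found the joint limit for all four parameters in each of the three cases. Their proofs take as input the limit theorems of \cite{BK1,BK2}, the ergodicity and stationary law of $Y$, an $L^1$ estimate for solutions with different starting points, and van Zanten's central limit theorem \cite{Zan}. For $b\leq0$ the coordinates driven by $B$ are then added by computing conditional characteristic functions. Benke and Pap \cite{BenPap} studied the likelihood ratios of the same model.

Alfonsi, Kebaier and Rey \cite{AKR} extended the results for CIR processes to Wishart processes. They too treat the nonergodic cases by Laplace transforms, combined in the critical case with a change of measure.

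We prove the four theorems of Barczy and Pap, for the same ranges of parameters, without any of these inputs. Besides textbook stochastic calculus, we use only that the CIR equation is well posed and that a squared Bessel process of dimension at least two does not return to zero.

The main difficulty is the critical case. There the estimators of $(a,\alpha)$ are asymptotically normal, those of $(b,\beta)$ are not, and the two pairs must be shown to be asymptotically independent. We realize all the rescaled paths $(Y_{Tt}/T)_{t\in[0,1]}$ as pieces of one process $\cY$ started from zero, by waiting until $\cY$ reaches $y_0/T$. The non-Gaussian part then converges almost surely, by continuity. The Gaussian part is a stochastic integral whose variance concentrates near time $0$, and such an integral is asymptotically independent of the driving Wiener process. For $b\ne0$ the variance concentrates near time $\infty$, and the same lemma applies.

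One correction is needed. The supercritical limit in \cite[Theorem 7.1]{BP} contains an integral $\int_0^{-1/b}\tY_u\,\dd u$ which should be $\int_0^{-1/b}\tY_u^{-1}\,\dd u$. We prove the corrected statement, and show in Remark \ref{Rem_corr} that the uncorrected one is false. We refer to the arXiv text of \cite{BP}, and we do not revisit the separate consistency theorems of its Section 4.

Section \ref{S_prel} contains two representations of $Y$ and the growth rates of the observed information. Section \ref{S_MLE} gives the likelihood equations. Sections \ref{S_sub}, \ref{S_crit} and \ref{S_super} treat the three cases. The lemma on stochastic integrals is proved in the Appendix. Remarks after the proofs credit the ingredients that are classical.

\section{Preliminaries}\label{S_prel}

Put $\bW:=(W,B)^\top$. We work with its augmented filtration $(\cF_t)_{t\geq0}$ and take $\cF=\cF_\infty$. Limits are as $T\to\infty$ unless stated otherwise. We write $\bI_2$ for the unit matrix, $\otimes$ for the Kronecker product, and $\bGamma^{1/2}$ for the positive semidefinite square root of a matrix $\bGamma$. Let
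\[
\kappa:=a-\frac{\sigma_1^2}{2},\qquad
\bL:=\begin{bmatrix}\sigma_1&0\\ \sigma_2\varrho&\sigma_2\sqrt{1-\varrho^2}\end{bmatrix},\qquad
\bS:=\bL\bL^\top=\begin{bmatrix}\sigma_1^2&\varrho\sigma_1\sigma_2\\ \varrho\sigma_1\sigma_2&\sigma_2^2\end{bmatrix}.
\]

From any starting point in $[0,\infty)$, the first equation of \eqref{SDE} has a pathwise unique non-negative strong solution. In particular, the joint law of a solution and its driving Wiener process is unique. If $b=0$, then $4Y/\sigma_1^2$ is a squared Bessel process of dimension $4a/\sigma_1^2\geq2$, so almost surely it is positive at all times $t>0$. For these facts see \cite[Sections IX.3 and XI.1]{RY}.

We use two auxiliary solutions, both driven by $\bW$:
\begin{itemize}
\item $\tY$ solves the first equation of \eqref{SDE} with $b=0$ and $\tY_0=y_0$;
\item $(\cY,\cX)$ solves \eqref{SDE} with $b=\beta=0$ and $(\cY_0,\cX_0)=(0,0)$.
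\end{itemize}
The first lemma expresses $Y$ through $\tY$, and the second expresses $\tY$ through $\cY$.

\begin{Lem}\label{L_time}
Let $\varphi(t):=\int_0^t\ee^{bs}\,\dd s$. Then $(Y_t)_{t\geq0}\distre(\ee^{-bt}\tY_{\varphi(t)})_{t\geq0}$. In particular, the paths of $Y$ are almost surely positive.
\end{Lem}

\proofstart
By L\'evy's characterization, $W'_t:=\int_0^t\ee^{-bs/2}\,\dd W_{\varphi(s)}$ is a Wiener process. By the product rule, $Y'_t:=\ee^{-bt}\tY_{\varphi(t)}$ satisfies $\dd Y'_t=(a-bY'_t)\,\dd t+\sigma_1\sqrt{Y'_t}\,\dd W'_t$ and $Y'_0=y_0$. Now use uniqueness in law.
\proofend

\begin{Lem}\label{L_embed}
Let $\tau_T:=\inf\{t\geq0:\cY_t=y_0/T\}$ for $T>0$. Then $\tau_T<\infty$ almost surely, $\tau_T\as0$, and for each $T>0$,
\begin{equation}\label{embed}
\Bigl(T\cY_{\tau_T+t/T},\ \sqrt T\,(\bW_{\tau_T+t/T}-\bW_{\tau_T})\Bigr)_{t\geq0}\distre(\tY_t,\bW_t)_{t\geq0}.
\end{equation}
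In particular, $\tY_T/T\distre\cY_{\tau_T+1}\as\cY_1>0$.
\end{Lem}

\proofstart
Optional stopping gives $a\EE(\tau_T\wedge t)=\EE(\cY_{\tau_T\wedge t})\leq y_0/T$ for all $t$, so $\EE(\tau_T)\leq y_0/(aT)$. As $\tau_T$ decreases in $T$, the first two claims follow. By the strong Markov property and scaling, the second component on the left of \eqref{embed} is a standard Wiener process. The first component starts from $y_0$ and solves the equation of $\tY$ driven by this Wiener process. Uniqueness in law gives \eqref{embed}.
\proofend

The estimation error will be a function of the four integrals
\begin{equation}\label{four}
\bU_T:=\int_0^T\frac{\bL\,\dd\bW_s}{\sqrt{Y_s}},\quad
J_T:=\int_0^T\frac{\dd s}{Y_s},\quad
\bV_T:=-\int_0^T\sqrt{Y_s}\,\bL\,\dd\bW_s,\quad
K_T:=\int_0^TY_s\,\dd s.
\end{equation}
Denote the coordinates of $\bU$ and $\bV$ by $U^{(i)}$ and $V^{(i)}$. It\^o's formula for $\log Y$ and the equation for $Y$ give
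\begin{equation}\label{Ito}
\kappa J_T+U^{(1)}_T=\log(\ee^{bT}Y_T/y_0),\qquad bK_T+V^{(1)}_T=aT+y_0-Y_T.
\end{equation}

\begin{Lem}\label{L_growth}
Suppose that $\kappa>0$. If $b=0$, then $J_T/\log T\stoch1/\kappa$. If $b>0$, then $J_T/T\stoch b/\kappa$ and $K_T/T\stoch a/b$.
\end{Lem}

\proofstart
For $b\geq0$ we have $c_T:=\log\varphi(T)\to\infty$, and Lemmas \ref{L_time} and \ref{L_embed} give
\begin{equation}\label{tight}
\ee^{bT}Y_T/\varphi(T)\distr\cY_1>0.
\end{equation}
Since $\langle U^{(1)}\rangle_T=\sigma_1^2J_T$, Theorem \ref{T_SLLN} shows that $\varepsilon_T:=U^{(1)}_T/(c_T+J_T)\as0$. By \eqref{tight}, the first identity in \eqref{Ito} becomes
\[
(\kappa+\varepsilon_T)J_T=(1-\varepsilon_T)c_T+O_{\PP}(1).
\]
Hence $J_T/c_T\stoch1/\kappa$. Here $c_T=\log T$ if $b=0$, and $c_T/T\to b$ if $b>0$.

Let $b>0$. Then $Y_T=O_{\PP}(1)$ by \eqref{tight}, and $\varepsilon'_T:=V^{(1)}_T/(T+K_T)\as0$ as before. The second identity in \eqref{Ito} becomes $(b+\varepsilon'_T)K_T=(a-\varepsilon'_T)T+O_{\PP}(1)$, which proves the last claim.
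\proofend

\begin{Rem}
Lemma \ref{L_time} is the classical time change of a CIR process, see \cite[Section 6.3]{JYC}. Lemma \ref{L_embed} combines the scaling and strong Markov properties of squared Bessel processes. Both are standard, but we have not seen this coupling applied to the present problem. The limits in Lemma \ref{L_growth} are known \cite{Ove,BK1}. For $b=0$, $J$ is a multiple of the Bessel clock, whose relation to $\log Y$ is classical, see \cite{YZ,CR}. The identities \eqref{Ito} are also used in \cite{BP,AKR}.
\end{Rem}

\section{Existence and uniqueness of MLE}\label{S_MLE}

Since $\langle X\rangle_t=\sigma_2^2K_t$ and $y_0$ is known, the path of $X$ determines that of $\bN:=(Y,X)^\top$. With $\bp:=(a,\alpha)^\top$ and $\bq:=(b,\beta)^\top$, the model reads
\begin{equation}\label{vector}
\dd\bN_t=(\bp-\bq Y_t)\,\dd t+\sqrt{Y_t}\,\bL\,\dd\bW_t.
\end{equation}
The integrals $J_T$ and $K_T$ are finite for all admissible parameters. So Girsanov's theorem (see \cite[Section 7.6]{LS}) gives the log-likelihood, up to a term free of $(\bp,\bq)$, as
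\[
\ell_T(\bp,\bq)=\int_0^T\frac{(\bp-\bq Y_s)^\top\bS^{-1}\,\dd\bN_s}{Y_s}
-\frac12\int_0^T\frac{(\bp-\bq Y_s)^\top\bS^{-1}(\bp-\bq Y_s)}{Y_s}\,\dd s.
\]
As in \cite{BP}, the MLE $\hp_T=(\widehat a_T,\widehat\alpha_T)^\top$, $\hq_T=(\widehat b_T,\widehat\beta_T)^\top$ is defined as the maximizer of this quadratic function over $\RR^4$.

\begin{Lem}\label{L_MLE}
For each $T>0$, almost surely $r_T:=T/\sqrt{J_TK_T}<1$, the MLE exists and is unique, and
\begin{equation}\label{normal}
J_T(\hp_T-\bp)-T(\hq_T-\bq)=\bU_T,\qquad -T(\hp_T-\bp)+K_T(\hq_T-\bq)=\bV_T.
\end{equation}
If $r_T\stoch0$, and $\bU_T/\sqrt{J_T}$ and $\bV_T/\sqrt{K_T}$ are $O_{\PP}(1)$, then
\begin{equation}\label{split}
\sqrt{J_T}\,(\hp_T-\bp)=\frac{\bU_T}{\sqrt{J_T}}+o_{\PP}(1),\qquad
\sqrt{K_T}\,(\hq_T-\bq)=\frac{\bV_T}{\sqrt{K_T}}+o_{\PP}(1).
\end{equation}
\end{Lem}

\proofstart
The path of $Y$ is not constant on $[0,T]$, because $\langle Y\rangle_T=\sigma_1^2K_T>0$. Hence the Cauchy--Schwarz inequality $T^2\leq J_TK_T$ is strict, and
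\[
\bG_T:=\begin{bmatrix}J_T&-T\\-T&K_T\end{bmatrix}
\]
is positive definite. The Hessian of $\ell_T$ is $-\bG_T\otimes\bS^{-1}$, so $\ell_T$ has a unique maximizer. Setting the gradient equal to zero gives
\[
J_T\hp_T-T\hq_T=\int_0^T\frac{\dd\bN_s}{Y_s},\qquad -T\hp_T+K_T\hq_T=-\int_0^T\dd\bN_s,
\]
and substituting \eqref{vector} yields \eqref{normal}. Divide the two equations in \eqref{normal} by $\sqrt{J_T}$ and $\sqrt{K_T}$, respectively. The result is a linear system for the left-hand sides of \eqref{split}, with matrix $\bigl[\begin{smallmatrix}1&-r_T\\-r_T&1\end{smallmatrix}\bigr]$. If $r_T\stoch0$, its inverse tends to $\bI_2$ in probability, and \eqref{split} follows.
\proofend

\section{Asymptotic behaviour of MLE: subcritical case}\label{S_sub}

Write $\btheta:=(a,b,\alpha,\beta)^\top$, and let $\htheta_T$ be its MLE.

\begin{Thm}\label{T_sub}
Let $a>\sigma_1^2/2$ and $b>0$, and put
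\[
\bG:=\begin{bmatrix}\frac{2b}{2a-\sigma_1^2}&-1\\-1&\frac ab\end{bmatrix},\qquad
\bR_T:=\frac1{\sqrt{J_T}}\begin{bmatrix}J_T&-T\\0&\sqrt{J_TK_T-T^2}\end{bmatrix}.
\]
Then
\[
\sqrt T\,(\htheta_T-\btheta)\distr\cN_4(\bzero,\bS\otimes\bG^{-1}),\qquad
(\bI_2\otimes\bR_T)(\htheta_T-\btheta)\distr\cN_4(\bzero,\bS\otimes\bI_2).
\]
\end{Thm}

\proofstart
Let $\bg_s:=(Y_s^{-1/2},-Y_s^{1/2})^\top$, so that $\bG_T=\int_0^T\bg_s\bg_s^\top\dd s$. Equations \eqref{normal} say that
\[
(\bI_2\otimes\bG_T)(\htheta_T-\btheta)=\bM_T:=\int_0^T(\bL\otimes\bg_s)\,\dd\bW_s.
\]
By Lemma \ref{L_growth}, $\bG_T/T\stoch\bG$, and $\det\bG=a/\kappa-1>0$. Apply Lemma \ref{L_CLT} to $\bH_T(s):=T^{-1/2}\ind_{[0,T]}(s)\,\bL\otimes\bg_s$. Condition (i) holds with $\bGamma=\bS\otimes\bG$, and (ii) holds because $\bg$ has continuous paths. Thus $\bM_T/\sqrt T\distr\cN_4(\bzero,\bS\otimes\bG)$, and multiplying by $\bI_2\otimes(\bG_T/T)^{-1}$ gives the first claim.

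Next, $\bR_T^\top\bR_T=\bG_T$, and $\bR_T/\sqrt T$ tends in probability to a constant matrix $\bR$ with $\bR^\top\bR=\bG$. As $\bR\bG^{-1}\bR^\top=\bI_2$, the second claim follows from the first.
\proofend

\begin{Rem}
This is \cite[Theorem 5.1]{BP}. The argument is the usual one, except that Lemma \ref{L_growth} replaces the ergodic theorem and the moments of the stationary law.
\end{Rem}

\section{Asymptotic behaviour of MLE: critical case}\label{S_crit}

\begin{Thm}\label{T_crit}
Let $a>\sigma_1^2/2$ and $b=0$. Put $K^*:=\int_0^1\cY_s\,\dd s$ and $\bV^*:=(a-\cY_1,\alpha-\cX_1)^\top$, and let $\bZ_2$ be a standard normal vector in $\RR^2$ independent of $(\cY,\cX)$. Then
\[
\begin{bmatrix}\sqrt{\log T}\,(\hp_T-\bp)\\ T(\hq_T-\bq)\end{bmatrix}
\distr\begin{bmatrix}\sqrt\kappa\,\bS^{1/2}\bZ_2\\ \bV^*/K^*\end{bmatrix},
\qquad
\begin{bmatrix}\sqrt{J_T}\,(\hp_T-\bp)\\ \sqrt{K_T}\,(\hq_T-\bq)\end{bmatrix}
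\distr\begin{bmatrix}\bS^{1/2}\bZ_2\\ \bV^*/\sqrt{K^*}\end{bmatrix}.
\]
\end{Thm}

\proofstart
Let $\bU^*_T,J^*_T,\bV^*_T,K^*_T$ be the integrals \eqref{four} with $\cY$ in place of $Y$, taken over $[\tau_T,\tau_T+1]$ in place of $[0,T]$. All these integrals are limits in probability of Riemann sums. Since $Y=\tY$, \eqref{embed} gives, for each $T$,
\begin{equation}\label{copy}
\bigl(\bU_T,\ J_T,\ \bV_T/T,\ K_T/T^2\bigr)\distre\bigl(\bU^*_T,\ J^*_T,\ \bV^*_T,\ K^*_T\bigr).
\end{equation}
The processes $\int_0^t\sqrt{\cY_s}\,\bL\,\dd\bW_s=(\cY_t-at,\cX_t-\alpha t)^\top$ and $\int_0^t\cY_s\,\dd s$ are continuous in $t$, and $\tau_T\as0$. Hence $(\bV^*_T,K^*_T)\as(\bV^*,K^*)$. Also $J^*_T/\log T\stoch1/\kappa$, by \eqref{copy} and Lemma \ref{L_growth}.

Now $\bU^*_T/\sqrt{\log T}=\int_0^\infty\bH_T(s)\,\dd\bW_s$, where
\[
\bH_T(s):=(\log T)^{-1/2}\,\ind_{(\tau_T,\tau_T+1]}(s)\,\cY_s^{-1/2}\bL.
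\]
This integrand satisfies both conditions of Lemma \ref{L_CLT}:
\[
\int_0^\infty\bH_T\bH_T^\top\dd s=\frac{J^*_T}{\log T}\,\bS\stoch\frac{\bS}{\kappa},\qquad
\int_{1/n}^n\|\bH_T\|^2\,\dd s\leq\frac{\|\bL\|^2}{\log T}\int_{1/n}^n\frac{\dd s}{\cY_s}\as0.
\]
The last integral is finite because $\cY$ is continuous and positive on $[1/n,n]$. That lemma and \eqref{copy} yield
\begin{equation}\label{joint}
\Bigl(\frac{\bU_T}{\sqrt{\log T}},\ \frac{J_T}{\log T},\ \frac{\bV_T}{T},\ \frac{K_T}{T^2}\Bigr)
\distr\Bigl(\frac{\bS^{1/2}\bZ_2}{\sqrt\kappa},\ \frac1\kappa,\ \bV^*,\ K^*\Bigr),
\end{equation}
with $\bZ_2$ independent of $\bW$, and hence of $(\cY,\cX)$. As $K^*>0$, we get $r_T^2=J_T^{-1}(K_T/T^2)^{-1}\stoch0$, and \eqref{split} applies. Both claims follow from \eqref{split}, \eqref{joint} and the continuous mapping theorem.
\proofend

\begin{Rem}
The two claims are \cite[Theorems 6.2 and 6.4]{BP}, and their $(a,b)$-marginal with deterministic scaling is part 2 of \cite[Theorem 6]{BK2}. In \cite{BP} the asymptotic independence for the CIR coordinates is imported from \cite{BK2}. Here it follows, for all coordinates at once, from the finiteness of $\int_{1/n}^n\cY_s^{-1}\dd s$.
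\end{Rem}

\section{Asymptotic behaviour of MLE: supercritical case}\label{S_super}

\begin{Thm}\label{T_super}
Let $a\geq\sigma_1^2/2$ and $b<0$. Put
\[
\tJ:=\int_0^{-1/b}\frac{\dd u}{\tY_u},\qquad
\tV:=\frac{\log\tY_{-1/b}-\log y_0}{\tJ}+\frac{\sigma_1^2}{2}-a.
\]
Let $Z_1$ and $\bZ_2$ be standard normal in $\RR$ and $\RR^2$, with $\tY$, $Z_1$, $\bZ_2$ independent. Then
\[
\begin{bmatrix}\widehat a_T-a\\ \widehat\alpha_T-\alpha\\ \ee^{-bT/2}(\hq_T-\bq)\end{bmatrix}
\distr
\begin{bmatrix}\tV\\[1mm] \varrho\frac{\sigma_2}{\sigma_1}\tV+\sigma_2\sqrt{1-\varrho^2}\,\tJ^{-1/2}Z_1\\[1mm]
\bigl(-\tY_{-1/b}/b\bigr)^{-1/2}\bS^{1/2}\bZ_2\end{bmatrix}.
\]
The same holds with $\sqrt{K_T}\,(\hq_T-\bq)$ as the last block on the left and $\bS^{1/2}\bZ_2$ as the last block on the right.
\end{Thm}

\proofstart
Now $\varphi(t)\uparrow-1/b$ as $t\to\infty$, and $\tY$ is continuous and positive on $[0,-1/b]$. By Lemma \ref{L_time} and the substitution $u=\varphi(s)$, the pair $(\ee^{bT}Y_T,J_T)$ converges almost surely to a limit with positive finite coordinates, namely
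\begin{equation}\label{law}
(\zeta,J_\infty)\distre(\tY_{-1/b},\tJ).
\end{equation}
L'H\^opital's rule gives $\ee^{bT}K_T\as-\zeta/b$, and so $r_T\as0$. Since $J_\infty<\infty$, Theorem \ref{T_SLLN} shows that $\bU_T$ has a finite almost sure limit $\bU_\infty$.

Apply Lemma \ref{L_CLT} to $\bH_T(s):=-\ee^{bT/2}\ind_{[0,T]}(s)\sqrt{Y_s}\,\bL$, whose integral is $\ee^{bT/2}\bV_T$, and to $\bxi_T:=(\bU_T,J_T,\ee^{bT}K_T)$. Condition (i) holds with $\bGamma=(-\zeta/b)\bS$, and (ii) holds because $\ee^{bT}\to0$. Together with \eqref{split}, this gives
\begin{equation}\label{superjoint}
\bigl(\hp_T-\bp,\ \sqrt{K_T}\,(\hq_T-\bq),\ \ee^{bT}K_T\bigr)\distr\bigl(\bU_\infty/J_\infty,\ \bS^{1/2}\bZ_2,\ -\zeta/b\bigr),
\end{equation}
with $\bZ_2$ independent of $\bW$.

It remains to identify $\bU_\infty$. Put $Z_1:=J_\infty^{-1/2}\int_0^\infty Y_s^{-1/2}\,\dd B_s$. As $B$ is independent of $Y$, conditionally on $Y$ this is a normalized Wiener integral. So $Z_1$ is standard normal and independent of $Y$. By \eqref{Ito} and the form of $\bL$,
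\[
U^{(1)}_\infty=\log(\zeta/y_0)-\kappa J_\infty,\qquad
U^{(2)}_\infty=\varrho\frac{\sigma_2}{\sigma_1}U^{(1)}_\infty+\sigma_2\sqrt{1-\varrho^2}\,\sqrt{J_\infty}\,Z_1.
\]
Inserting these in \eqref{superjoint} and using \eqref{law} proves both claims.
\proofend

\begin{Rem}\label{Rem_corr}
Theorem 7.1 of \cite{BP} is the same statement with $\int_0^{-1/b}\tY_u\,\dd u$ in place of $\tJ$. The difference comes from the representation of $J_\infty$ that is quoted there from \cite{BK1,BK2}. A change of units shows, independently of the proof above, that this version cannot hold.

Multiply $y_0$, $a$ and $\sigma_1^2$ by some $\lambda>1$. Then $Y$, $\tY$ and $\kappa$ are multiplied by $\lambda$, and by \eqref{normal} so is $\widehat a_T-a+\kappa$. According to \cite{BP}, this last quantity converges in law to
\[
D:=\frac{\log(\tY_{-1/b}/y_0)}{\int_0^{-1/b}\tY_u\,\dd u},
\]
which is divided by $\lambda$. If the formula held for both sets of parameters, we would have $\lambda D\distre D/\lambda$, hence $D=0$ almost surely. This is impossible, since $\EE(\tY_{-1/b})=y_0-a/b>y_0$. With $\tJ$ in the denominator, the limit scales correctly.
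\end{Rem}

\appendix

\vspace*{5mm}
\noindent{\bf\Large Appendix}

\section{Two limit theorems for stochastic integrals}

The first result is a textbook consequence of the Dambis--Dubins--Schwarz theorem, see \cite[Section V.1]{RY}.

\begin{Thm}\label{T_SLLN}
Let $M$ be a continuous local martingale with $M_0=0$. Almost surely, $M_T$ has a finite limit on $\{\langle M\rangle_\infty<\infty\}$, and $M_T/\langle M\rangle_T\to0$ on $\{\langle M\rangle_\infty=\infty\}$. In particular, $M_T/(c_T+\langle M\rangle_T)\as0$ whenever $c_T\to\infty$.
\end{Thm}

The second result allows the variance of an integral to escape to either end of $(0,\infty)$. Recall that $\cF$ is generated by $\bW$.

\begin{Lem}\label{L_CLT}
Let $\bH_T$, $T>1$, be progressively measurable $\RR^{d\times2}$-valued processes with $\int_0^\infty\|\bH_T\|^2\,\dd s<\infty$ almost surely. Suppose that
\begin{enumerate}
\item[{\rm(i)}] $\int_0^\infty\bH_T\bH_T^\top\dd s\stoch\bGamma$ for some random matrix $\bGamma$;
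\item[{\rm(ii)}] $\int_{1/n}^n\|\bH_T\|^2\,\dd s\stoch0$ for every $n\geq1$.
\end{enumerate}
Then, for any random vectors $\bxi_T\stoch\bxi$,
\[
\Bigl(\int_0^\infty\bH_T\,\dd\bW,\ \bxi_T\Bigr)\distr(\bGamma^{1/2}\bZ,\ \bxi),
\]
where $\bZ$ is standard normal in $\RR^d$ and independent of $\bW$.
\end{Lem}

\proofstart
Integrals without limits are over $(0,\infty)$. Fix $u\in\RR^d$ and put $h_T:=\bH_T^\top u$ and $\eta:=u^\top\bGamma u$. It is enough to show that
\begin{equation}\label{goal}
\EE\bigl(F\,\ee^{\ii\int h_T^\top\dd\bW}\bigr)\to\EE\bigl(F\,\ee^{-\eta/2}\bigr)
\end{equation}
for every complex random variable $F$ with $|F|\leq1$. Indeed, taking $F=\ee^{\ii v^\top\bxi}$ gives the claim with $\bxi$ in place of $\bxi_T$, and Slutsky's lemma does the rest.

Assume first that $\int\|h_T\|^2\dd s\leq C$ for all $T$, with a constant $C$. Write
\[
\cE(h):=\exp\Bigl\{\ii\int h^\top\dd\bW+\frac12\int\|h\|^2\,\dd s\Bigr\}.
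\]
If $\int\|h\|^2\dd s$ is bounded, then $\cE(h)$ is the terminal value of a bounded martingale started at $1$, so it has mean $1$. Let $f$ be a deterministic $\RR^2$-valued step function with compact support in $(0,\infty)$. By the Cauchy--Schwarz inequality and (ii), $\int h_T^\top f\,\dd s$ is bounded and tends to $0$ in probability. Therefore
\[
\EE\bigl(\cE(h_T)\cE(f)\bigr)=\EE\bigl(\cE(h_T+f)\,\ee^{-\int h_T^\top f\,\dd s}\bigr)\to1=\EE(\cE(f)).
\]
The variables $\cE(f)$ span a dense subspace of $L^2(\cF)$. This follows from uniqueness of Fourier transforms, because the increments of $\bW$ over compact subintervals of $(0,\infty)$ generate $\cF$. Since $|\cE(h_T)|\leq\ee^{C/2}$, we conclude that $\EE(\cE(h_T)F')\to\EE(F')$ for every $F'\in L^2(\cF)$. Take $F'=F\ee^{-\eta/2}$. By (i), the bounded difference $\ee^{-\eta/2}\cE(h_T)-\ee^{\ii\int h_T^\top\dd\bW}$ tends to $0$ in probability, so \eqref{goal} holds.

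In general, set $h_T$ equal to zero from the time at which $\int_0^t\|h_T\|^2\dd s$ reaches $C$. The case already proved applies to the new integrands, with $\eta\wedge C$ in place of $\eta$. The stochastic integral is unchanged on $\{\int\|h_T\|^2\dd s<C\}$. So the absolute difference of the two sides of \eqref{goal} has upper limit at most $3\PP(\eta\geq C)$. Let $C\to\infty$.
\proofend

\begin{Rem}
Lemma \ref{L_CLT} is a stable central limit theorem of a known type, and we claim no novelty for it. Compare Rootz\'en \cite{Roo}, the asymptotic form of Knight's theorem \cite[Section XIII.2]{RY}, van Zanten \cite{Zan}, and, for integrands concentrating at one time, Bell, Bola\~nos and Nualart \cite{BBN}. The proof by weak convergence of complex exponential martingales follows the method of \cite[Chapter 3]{HH}, which goes back to McLeish.
\end{Rem}

\end{document}
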